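# Pointwise Conflicts up to Retiming in DatalogMTL

Claude

*Autonomous unpublished manuscript*

## Abstract

A pointwise conflict of a temporal dataset is a minimal set of its time-stamped atoms that contradicts a DatalogMTL program. On the rational timeline there are often infinitely many such conflicts, simply because timestamps can slide. We ask how many remain when this sliding is ignored, and how large they can be. We answer both questions for datasets with bounded intervals and programs whose rule bodies use only diamond operators. Finitely many conflicts remain, they can be computed, and finiteness fails if either restriction is dropped. Their worst-case size is Ackermannian, even for a fixed program. Under the same restrictions, and for bounded query intervals, we then show that query entailment under the pointwise brave, CQA, and intersection semantics is decidable and Ackermann-complete in data complexity.

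## 1 Introduction

DatalogMTL is a rule language for data whose facts hold over time intervals [Brandt et al., 2018]. Bienvenu, Bourgaux, and Khodadaditaghanaki [2025] recently proposed a framework for using such data when it contradicts the rules. Its finest notions treat every timepoint of a fact separately. A *$p$-conflict* is a minimal inconsistent part of the data and serves to explain an inconsistency. A *$p$-repair* is a maximal consistent part and serves to answer queries. They show that both notions behave well for bounded datasets over $\mathbb Z$, where conflicts have at most exponential size and query entailment is in ExpSpace. Their complexity analysis of these notions does not cover $\mathbb Q$.

Over $\mathbb Q$, even the dataset $\{P@[0,1],Q@[0,1]\}$ has infinitely many $p$-conflicts w.r.t. the rule $\bot\leftarrow P\wedge Q$, one for each $t\in[0,1]$. Yet the conflicts at $1/3$ and at $1/2$ give the same explanation, since nothing in the data or the rule distinguishes these times. This suggests a question that, to our knowledge, has not been considered:

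> Does a bounded dataset have only finitely many *essentially different* $p$-conflicts? If so, how large can they be?

We study this question for *diamond programs*, in which rule bodies use no temporal operators other than past and future diamonds. Recursion, conjunction, and boxes in rule heads are unrestricted. In Section 3, we formalize sliding by the notion of a retiming. In Section 4, we show that a bounded dataset has a finite, computable list of $p$-conflicts up to retiming. This fails for unbounded datasets, and it fails once any other non-degenerate temporal operator is allowed in bodies. We give an Ackermannian upper bound on the size of conflicts, and an Ackermannian lower bound for a fixed program of eleven rules. In Section 5, we prove that for diamond programs, bounded datasets, and bounded query intervals, all three pointwise semantics are Ackermann-complete in data complexity.

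For comparison, classical DatalogMTL reasoning over $\mathbb Q$ is PSpace-complete in data complexity [Wałęga et al., 2019]. With stable negation it is undecidable, even on bounded datasets [Wałęga et al., 2024]. In atemporal Datalog, recursion makes minimal supports grow with the data [Thapa and Staab, 2026], but they never have more facts than the database. A $p$-conflict can use many points of a single fact, and we find that no primitive recursive function bounds their number.

Our proofs draw on several earlier ideas. Higman's lemma [1952] was applied to ordered data by van der Meyden [1997], and to words of fractional parts by Ouaknine and Worrell [2007]. Stacking unit intervals to reach a monadic theory of order is a technique of Ouaknine et al. [2009]. Our upper bound follows the generalized Valk–Jantzen method [Valk and Jantzen, 1985; Goubault-Larrecq et al., 2020] and refines regular expressions in the style of Murthy and Russell [1990]. Using a small counter to certify a larger one goes back to Stockmeyer [1974], and iterating such an amplifier is familiar from Petri net lower bounds [Czerwiński and Orlikowski, 2021; Leroux, 2021; Lasota, 2022]. The new ingredients are a short-witness lemma for diamond programs and an amplifier that uses only monotone operations on sets of rationals.

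The appendix contains the full proofs.

## 2 Preliminaries: DatalogMTL and Pointwise Repairs

**Syntax and semantics.** The timeline is $\mathbb Q$ throughout. Intervals are sets of rationals with endpoints in $\mathbb Q\cup\{\pm\infty\}$, and numbers are written in binary. A *range* $\varrho$ is a non-empty interval with non-negative endpoints. *Literals* are built from atoms and $\top$ with the following operators.

- $\Diamond^+_\varrho A$ holds at $t$ if $A$ holds at some $s$ with $s-t\in\varrho$.
- $\Box^+_\varrho A$ holds at $t$ if $A$ holds at all such $s$.
- $A\,\mathcal U_\varrho A'$ holds at $t$ if $A'$ holds at some such $s$ and $A$ holds throughout $(t,s)$.

The past operators $\Diamond^-_\varrho,\Box^-_\varrho,\mathcal S_\varrho$ are their mirror images. A *program* is a finite set of safe rules $H\leftarrow A_1\wedge\dots\wedge A_k$, required to hold at all times. The head $H$ is $\bot$ or an atom preceded by zero or more boxes. We assume that programs have a model. In a *diamond program*, the only temporal operators in bodies are $\Diamond^+$ and $\Diamond^-$.

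A *dataset* is a finite set of facts $\alpha@\iota$, with $\alpha$ a ground atom and $\iota$ a non-empty interval. It is *bounded* if all its intervals are. The ranges of a program may be unbounded even when the dataset is bounded.

**Conflicts and repairs.** A *point* is a pair $(\alpha,t)$. We identify a set of facts with the set of points that it asserts. Such a set is *consistent* if it has a common model with the program $\Pi$. With this identification, the $p$-conflicts of Bienvenu et al. [2025] are the minimal inconsistent subsets of a dataset $\mathcal D$, and the $p$-repairs are its maximal consistent subsets. Their normal-form requirement excludes no subset, since every set of points can be written with punctual facts. We usually drop the prefix $p$.

A ground query $Q(\vec c)@\iota$ holds under *$p$-brave* semantics if some repair entails it together with $\Pi$. It holds under *$p$-CQA* semantics if every repair does, and under *$p$-intersection* semantics if the intersection of all repairs does.

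**Ackermannian complexity.** Let
$$f_0(n)=2n,\qquad f_{d+1}(n)=f_d^{\,n}(n),\qquad \mathrm{Ack}(d)=f_d(2),$$
where the exponent denotes iteration. Every primitive recursive function $\varphi$ is bounded on $n\ge2$ by some $f_c$. Since $\mathrm{Ack}(d+1)=f_d(\mathrm{Ack}(d))$, we then have
$$f_d(n)\le \mathrm{Ack}(d+n+1),\qquad \varphi(\mathrm{Ack}(d))\le \mathrm{Ack}(d+c+1).\tag{1}$$

The class ACK consists of the problems decidable in time $\mathrm{Ack}(\varphi(n))$ for some primitive recursive $\varphi$. Hardness refers to primitive recursive reductions, and no ACK-hard problem is primitive recursive. This is the class $\mathbf F_\omega$ of Schmitz [2016], whose function $F_\omega(x)=f_x(x+1)-1$ satisfies $\mathrm{Ack}(x)\le F_\omega(x)<\mathrm{Ack}(x+1)$ for $x\ge2$.

## 3 Conflicts up to Retiming

We begin with an example in which one fact contributes several points to a conflict.

**Example 1.** Suppose a patient must not receive three successive doses with less than an hour between consecutive ones:
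$$\mathsf{Second}\leftarrow \mathsf{Dose}\wedge\Diamond^-_{(0,1)}\mathsf{Dose},\qquad \bot\leftarrow \mathsf{Dose}\wedge\Diamond^-_{(0,1)}\mathsf{Second}.$$
A stuck sensor reports $\mathsf{Dose}@(0,1)$. The conflicts are the three-point subsets of this fact, and the repairs are its two-point subsets. Any conflict can be slid onto any other.

From now on, we multiply all endpoints in $\Pi$ and $\mathcal D$ by their least common denominator, so that all finite endpoints are integers.

**Definition 1 (Retiming).** A *retiming* is an increasing bijection $\theta:\mathbb Q\to\mathbb Q$ with $\theta(0)=0$ and $\theta(t+1)=\theta(t)+1$ for all $t$. It acts on points by $(\alpha,t)\mapsto(\alpha,\theta(t))$.

Finite sets can be described up to retiming by words. A bounded dataset $\mathcal D$ consists of a finite set $\mathcal D_0$ of points at integer times and a finite set $K$ of *tracks*, that is, sets of the form $\alpha@(k,k+1)$ with $k\in\mathbb Z$. The point $(\alpha,k+x)$ of this track has *offset* $x\in(0,1)$. Let $\Sigma$ be the set of non-empty subsets of $K$.

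**Definition 2 (Shape).** The *letter* of $\mathcal B\subseteq\mathcal D$ at $x\in(0,1)$ is the set of tracks whose point with offset $x$ belongs to $\mathcal B$. The *shape* of a finite $\mathcal B$ is $(\mathcal B\cap\mathcal D_0,w)$, where $w\in\Sigma^*$ lists the non-empty letters of $\mathcal B$ in order of offset.

**Lemma 1.** *Retimings map $\mathcal D$ onto itself and preserve consistency and inconsistency. They therefore map conflicts to conflicts and repairs to repairs. If $\mathcal D$ is bounded, two finite subsets of $\mathcal D$ are related by a retiming iff they have the same shape.*

Bienvenu et al. [2025] show that, in general, conflicts and repairs need not exist, and that the usual link between them can fail. Diamond programs avoid these problems.

**Proposition 1.** *Let $\Pi$ be a diamond program and $\mathcal D$ a dataset. Every conflict is finite, every inconsistent subset of $\mathcal D$ contains a conflict, and every consistent subset extends to a repair. A point of $\mathcal D$ belongs to all repairs iff it belongs to no conflict.*

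## 4 Size and Number of Conflicts

### 4.1 Finiteness and Upper Bounds

We write $s$ for the total size of $\Pi$ and $\mathcal D$.

**Theorem 1.** *There is an elementary function $e$ such that, for every diamond program $\Pi$ and bounded dataset $\mathcal D$, every conflict has at most $\mathrm{Ack}(e(s))$ points. There are thus finitely many conflicts up to retiming. The list of their shapes can be computed in time $\mathrm{Ack}(e(s))$.*

Finiteness alone follows from Proposition 1 and Higman's lemma, but that argument provides neither a bound nor an algorithm. The next two examples show that both hypotheses are needed.

**Example 2.** Take $\mathcal D=\{S@\{0\},P@[1,\infty),E@[1,\infty)\}$ and the diamond program
$$X\leftarrow S,\qquad X\leftarrow P\wedge\Diamond^-_{\{1\}}X,\qquad \bot\leftarrow X\wedge E.$$
For every $k\ge1$, the set $\{S@\{0\},P@\{1\},\dots,P@\{k\},E@\{k\}\}$ is a conflict.

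**Example 3.** Start from the rules $X\leftarrow P$ and $X\leftarrow Q$, and make one of the following extensions.

- Given a non-punctual range $\varrho$, choose an interior point $b$ and let $\iota=\varrho\cap[0,b)$. Add the rules $X\leftarrow\Diamond^-_{[b,\infty)}S$ and $\bot\leftarrow S\wedge\Box^+_\varrho X$.
- Given a range $\varrho$ containing some $b>0$, let $\iota=(0,b)$. Add the rule $\bot\leftarrow S\wedge(X\,\mathcal U_\varrho E)$.

In both cases, the conflicts of $\{S@\{0\},E@\{b\},P@\iota,Q@\iota\}$ correspond to the partitions of $\iota$ into a $P$-part and a $Q$-part. Partitions with different numbers of alternations are not related by a retiming. The past operators are treated symmetrically.

The operators not covered by Example 3 are punctual boxes, $\mathcal U_{\{0\}}$, and $\mathcal S_{\{0\}}$, all of which can be expressed with diamonds.

If any conflict or any repair will do, a much smaller bound holds.

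**Proposition 2.** *Let $\Pi$ be a diamond program and $\mathcal D$ a bounded dataset. Some repair can be written with a number of facts elementary in $s$. If $\mathcal D$ is inconsistent, the same holds for some conflict.*

### 4.2 Conflicts of Ackermannian Size

A user may instead ask why one particular fact is missing from some repair. By Proposition 1, the explanation is a conflict containing that fact. Even the smallest such conflict can have Ackermannian size.

**Theorem 2.** *There is a fixed diamond program $\Pi^*$, using only past diamonds, with the following property. For every $d\ge1$ there is a dataset of size $2^{O(d)}$, using only the intervals $\{0\}$ and $(0,1)$, such that:*

1. *its fact $G@\{0\}$ belongs to some conflict;*
2. *every conflict containing $G@\{0\}$, and every repair omitting it, needs more than $\mathrm{Ack}(d)$ facts.*

*Proof sketch.* Diamonds can copy a set of offsets to a later unit interval and can remove its least or greatest element. A program that can count to $n$ can therefore check that a subset of the data keeps exactly $n+1$ points of some track. With too many points it derives $\bot$, and with too few it stops making progress. It can then address the $n$ gaps between these points and use each as a separate workspace.

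Suppose some construction turns a counter modulo $n$ into a counter modulo $f(n)$. We run one copy of it in each gap and let each copy use the counter supplied by the preceding one. This gives a counter modulo $f^n(n)$. After $d$ such steps we reach $f_d$. The construction is described in the data and interpreted by $\Pi^*$. ∎

## 5 Data Complexity Analysis

In view of Proposition 2, one might try to answer queries using only repairs that can be written with finitely many facts. This would change the answers.

**Example 4.** Let $\mathcal D$ assert $P,Q,P',Q'$ on $(0,1)$, and take the rules
$$\bot\leftarrow P\wedge Q,\qquad \bot\leftarrow P'\wedge\Diamond^-_{(0,1)}P,\qquad \bot\leftarrow Q'\wedge\Diamond^-_{(0,1)}Q,$$
$$Y\leftarrow\Diamond^-_{(0,1)}P',\qquad Y\leftarrow\Diamond^-_{(0,1)}Q'.$$
A repair with finitely many facts omits $P$ or omits $Q$ throughout some interval $(0,\varepsilon)$. By maximality it contains $P'$ or $Q'$ there, so it entails $Y@\{1\}$. Now keep $P$ on $\bigcup_{k\ge1}[\frac1{2k},\frac1{2k-1})$, keep $Q$ on the rest of $(0,1)$, and keep nothing else. This is a repair, and it does not entail $Y@\{1\}$.

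The finite list of conflict shapes nevertheless describes all repairs, including the infinite ones. This leads to a decision procedure, and the construction behind Theorem 2 gives the matching lower bound.

**Theorem 3.** *For diamond programs, bounded datasets, and bounded query intervals over $\mathbb Q$, query entailment under each of the $p$-brave, $p$-CQA, and $p$-intersection semantics is ACK-complete. Membership holds in combined complexity. Hardness holds for a fixed program, a fixed punctual query, and datasets using only the intervals $\{0\}$ and $(0,1)$. For $p$-CQA and $p$-intersection, past diamonds suffice for hardness.*

In particular, the lower bound does not depend on the binary encoding of timestamps.

## 6 Conclusion and Future Work

For diamond programs and bounded datasets over $\mathbb Q$, all pointwise conflicts are retimings of finitely many computable ones. The three pointwise semantics are then decidable for bounded query intervals. Both the worst-case size of conflicts and the data complexity are Ackermannian.

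Two questions remain. First, $\Pi^*$ uses constants to name an unbounded number of tracks, and it has non-linear recursion. We have not determined the complexity for fixed propositional programs or for linear ones. Second, $\Pi^*$ copies offsets with a punctual diamond, and it would be useful to know how large conflicts can be when punctual ranges are forbidden.

## A Proofs for Section 3

**Proof of Lemma 1.** A retiming $\theta$ fixes all integers, so it maps $\mathcal D$ onto itself. For $k\in\mathbb Z$, we have $t<t'+k$ iff $\theta(t)<\theta(t')+k$, and likewise for equality. Thus $\theta$ preserves the order and every condition $t-t'\in\varrho$ used by $\Pi$. Both $\theta$ and $\theta^{-1}$ therefore map models to models.

Retimings clearly preserve shapes. Conversely, suppose two finite sets have the same shape. Match their offsets in increasing order, extend this to a piecewise linear increasing bijection of $[0,1]$, and extend that by $\theta(t+1)=\theta(t)+1$. ∎

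We next simplify diamond programs. A *local rule* has the form $H\leftarrow A_1\wedge\dots\wedge A_k$ with $k\ge0$. A *shift rule* has the form $H\leftarrow\Diamond^\pm_\varrho A$ with $\varrho=\{1\}$ or $\varrho=(0,1)$. Here $H$, $A$, and the $A_i$ are propositions.

**Lemma 2.** *Given a diamond program $\Pi$ and a dataset $\mathcal D$, one can compute in exponential time a set of local and shift rules such that $\mathcal B\subseteq\mathcal D$ is inconsistent iff the point $(\mathsf{Fail},0)$ has a finite derivation from $\mathcal B$ by these rules.*

*Proof.* Ground $\Pi$ over the constants of $\Pi$ and $\mathcal D$, and regard ground atoms as propositions. Replace a rule with head $\Box^\pm_\varrho H$ by one with a fresh head $X$, together with $H\leftarrow\Diamond^\mp_\varrho X$. Repeat until no boxes remain. Name each diamond subliteral by a fresh proposition, and define $\top$ by a rule with empty body.

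A bounded range is a finite union of sets $\{j\}$ and $j+(0,1)$ with $j\in\mathbb N$. A diamond over each such set is implemented by a chain of shift rules, or by a local rule for $\{0\}$. An unbounded range has the form $\varrho_0+\mathbb N$ with $\varrho_0$ bounded. It is implemented by treating $\varrho_0$ and adding $X\leftarrow\Diamond^\pm_{\{1\}}X$ for the fresh name $X$. Finally, replace $\bot$ by $\mathsf{Fail}$ and add all four shift rules from $\mathsf{Fail}$ to itself. These carry $\mathsf{Fail}$ from any time to $0$.

Each rule application has finitely many premise points. Hence the finitely derivable points form the least model of $\mathcal B$ and the new rules. This model contains $(\mathsf{Fail},0)$ exactly when $\mathcal B$ has no common model with $\Pi$. ∎

**Proof of Proposition 1.** By Lemma 2, an inconsistent set has a finite inconsistent subset, and hence a finite minimal one. To extend a consistent set, enumerate the countably many points of $\mathcal D$ and add each point whose addition preserves consistency. The result is consistent because its finite subsets are, and it is maximal by construction.

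If a point $p$ lies in a conflict $\mathcal C$, then any repair extending $\mathcal C\setminus\{p\}$ omits $p$. If a repair $\mathcal R$ omits $p$, then any conflict inside $\mathcal R\cup\{p\}$ contains $p$. ∎

## B Proofs for Section 4.1

Fix a diamond program, a bounded dataset $\mathcal D$, and the rules of Lemma 2. Choose $m\ge2$ so that there are at most $m$ propositions, including the atoms of $\mathcal D$, every body has length at most $m$, and all times in $\mathcal D$ lie in $(-m,m)$. We can take $m$ exponential in $s$. Both $|K|$ and $|\mathcal D_0|$ are at most $2m^2$.

Fix also $\mathcal B_0\subseteq\mathcal D_0$. Let $U$ be the set of words $w\in\Sigma^*$ for which the sets of shape $(\mathcal B_0,w)$ are inconsistent. This is well defined by Lemma 1. A *subword* is obtained by deleting letters at arbitrary positions. Every word with a subword in $U$ is itself in $U$. If a conflict has shape $(\mathcal B_0,w)$, then $w$ is subword-minimal in $U$.

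A *product* is a concatenation of *factors*, each of which is a letter or a set $\Gamma^*$ with $\Gamma\subseteq\Sigma$.

**Lemma 3 (Short witnesses).** *There is an increasing elementary function $g$, independent of $\Pi$, $\mathcal D$, and $\mathcal B_0$, with the following property. If $n\ge m$ and a product $L$ with at most $n$ factors meets $U$, then $L\cap U$ contains a word of length at most $g(n)$.*

*Proof.* Pad $L$ to exactly $n$ factors with copies of $\emptyset^*$.

*A set containing every word of $L$.* Choose rationals $0=p_0<p_1<\dots<p_{n+1}=1$. Define $\mathcal B\subseteq\mathcal D$, with integer part $\mathcal B_0$, by specifying its letters. If factor $i$ is a letter, put it at offset $p_i$. If factor $i$ is $\Gamma^*$ with $\Gamma\ne\emptyset$, partition $(p_i,p_{i+1})$ into $|\Gamma|$ dense sets and put one letter of $\Gamma$ on each. All other offsets get the empty letter. For every $w\in L$, some finite subset of $\mathcal B$ has shape $(\mathcal B_0,w)$. Thus $\mathcal B$ is inconsistent.

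*Derivations on blocks.* The singletons $\{p_i\}$, the chosen dense sets, and the intervals $(p_i,p_{i+1})$ that were not partitioned will be called *classes*, as will their integer translates. The classes partition $\mathbb Q$. A *block* is a set $\{A\}\times C$, with $A$ a proposition and $C$ a class. It lies in *unit* $k$ if $C\subseteq[k,k+1)$. Each unit has the same number $v\le m(n+1)(|\Sigma|+2)$ of blocks, and $\mathcal B$ is a union of blocks.

If a class $C$ has infimum $a$ and supremum $b$, then
$$C+(0,1)=(a,b+1),\qquad C-(0,1)=(a-1,b).$$
Both sets are unions of classes, and $C\pm1$ are classes. So applying a shift rule to a block gives a union of blocks. Local rules also act blockwise. The rules therefore induce propositional Horn clauses on blocks, and the derivable points are exactly the points of derivable blocks.

These clauses are invariant under integer translation, and each lies within two adjacent units. Moreover, every point in the conclusion of a clause follows by one rule application from at most $m$ points of its premises.

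*Bounding the units used.* We use a stabilization argument of the kind familiar from temporal Datalog [Chomicki and Imieliński, 1988]. For a set $S$ of blocks in unit $0$, let $\Phi_h(S)$ be the set of blocks in unit $0$ derivable from $S$ by clauses within units $0,\dots,h$. Then $\Phi_h(S)\subseteq\Phi_{h+1}(S)$.

The map $\Phi_{h+1}$ is determined by $\Phi_h$ in a way that does not depend on $h$. To compute it, close $S$ under the clauses within units $0,1$ and under the translate of $\Phi_h$ to unit $1$. Hence the sequence of maps is constant once two successive maps agree. Since $\sum_S|\Phi_h(S)|\le v2^v$, it is constant from $h=v2^v$ on. The same holds for the mirror-image maps, which use units $-h,\dots,0$.

All blocks of $\mathcal B$ lie in units $-m,\dots,m$. Clauses beyond these units affect them only through the above maps, translated to units $m$ and $-m$. The block containing $(\mathsf{Fail},0)$ is therefore derivable within units $-m-v2^v,\dots,m+v2^v$. These contain
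$$T=v(2m+2v2^v+1)$$
blocks, so that block has a derivation of depth at most $T$.

*Extracting a word.* It follows that the point $(\mathsf{Fail},0)$ is derivable from at most $m^T$ points of $\mathcal B$. Keep $\mathcal B_0$, the whole letters at the offsets of these points, and the letters placed for the letter factors of $L$. The resulting finite set is inconsistent. Its word lies in $L$ and has length at most $n+m^T$. As $m\le n$ and $|\Sigma|\le2^{2m^2}$, this bound is elementary in $n$. ∎

When $L$ is a single word $w$, the finite Horn system in this proof decides whether $w\in U$, in time elementary in $m+|w|$.

**Lemma 4.** *There is an absolute constant $c$ such that every word outside $U$ lies in a product that is disjoint from $U$ and has at most $N=f_{c+2|\Sigma|}(m)$ factors.*

*Proof.* Choose $c$ with $n+2g(n)\le f_c(n)$ for all $n\ge2$. Let $w\notin U$. Starting from $\Sigma^*$, we refine a product $L$ containing $w$ for as long as it meets $U$.

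Suppose $L$ has at most $n$ factors, where $n\ge m$. Take a shortest $u\in L\cap U$, so that $|u|\le g(n)$. Split $u$ and $w$ according to the factors of $L$. Since $u$ is not a subword of $w$, there is a factor $\Gamma^*$ whose part $a_1\cdots a_\ell$ of $u$ is not a subword of its part $w'$ of $w$. Match $a_1,a_2,\dots$ in $w'$ as early as possible, and let $a_k$ be the first letter that cannot be matched. Then
$$w'\in(\Gamma\setminus\{a_1\})^*\,a_1\,(\Gamma\setminus\{a_2\})^*\cdots a_{k-1}\,(\Gamma\setminus\{a_k\})^*.$$
Replace the factor $\Gamma^*$ by this expression, and call this a step of *rank* $|\Gamma|$. The new product contains $w$ and has at most $n+2g(n)\le f_c(n)$ factors.

We claim that any sequence of steps of rank at most $r$, starting with at most $n$ factors where $n\ge m$, is finite and ends with at most $f_{c+2r}(n)$ factors. There are no steps of rank $0$, so this holds for $r=0$.

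Consider a sequence of steps of rank at most $r+1$. No such step creates a factor $\Gamma^*$ with $|\Gamma|=r+1$, so at most $n$ steps have rank $r+1$. The sequence thus splits into at most $2n+1$ stretches, each being one such step or a sequence of steps of rank at most $r$. By induction it is finite. With $j=c+2r$, the final number of factors is at most
$$f_j^{\,2n+1}(n)\le f_{j+1}(2n+1)\le f_{j+1}(f_{j+1}(n))\le f_{j+2}(n).$$
This proves the claim. The lemma is the case $r=|\Sigma|$ and $n=m$. ∎

**Proof of Theorem 1.** Let $\mathcal L$ be the set of products with at most $N$ factors that are disjoint from $U$. By Lemma 4, their union is $\Sigma^*\setminus U$. Also $|\mathcal L|\le(|\Sigma|+2^{|\Sigma|}+1)^N$.

Let $w$ be subword-minimal in $U$, and let $L\in\mathcal L$ have $n$ factors. The subwords of words in $L$ are recognized by the following greedy automaton, which has states $1,\dots,n+1$ and starts in state $1$. On reading $a$ in state $i$, it finds the first factor $j\ge i$ that can supply $a$. It moves to $j$ if this factor is starred, moves to $j+1$ if it is a letter, and rejects if there is no such factor.

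The automaton rejects $w$, since otherwise $L$ would meet $U$. Mark the positions of $w$ at which the state changes, and the position at which rejection occurs. There are at most $N+1$ of them, and the word they form is also rejected. So no word containing it as a subword belongs to $L$.

Do this for every $L\in\mathcal L$. All marked positions together form a subword of $w$ that lies in no member of $\mathcal L$, and hence lies in $U$. By minimality this subword is $w$. Thus $|w|\le(N+1)|\mathcal L|$.

Every conflict is finite, and one of shape $(\mathcal B_0,w)$ has at most $2m^2(1+|w|)$ points. Since $N\ge\max(m,|\Sigma|)$, this is elementary in $N$. The shapes of conflicts can also be listed in time elementary in $N$. For each $\mathcal B_0$ and each word within the length bound, test a set of that shape and all its subsets for consistency. Finally, $m$ and $|\Sigma|$ are elementary in $s$, so (1) gives the stated bounds. ∎

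**Proof of Proposition 2.** Call the tracks and the single points of $\mathcal D_0$ *cells*. Consider an inconsistent union of cells with integer part $\mathcal B_0$ and a non-empty set $a$ of tracks. It has a finite inconsistent subset, which can be enlarged to one whose non-empty letters all equal $a$. By Lemma 3 for $L=\{a\}^*$, the sets of shape $(\mathcal B_0,a^\ell)$ are inconsistent for some $\ell\le g(m)$.

Applied to an inconsistent $\mathcal D$, this gives a conflict with at most $2m^2(1+g(m))$ points. If $\mathcal D$ has no tracks, that bound is immediate.

Now take a maximal consistent union of cells $\mathcal B$, and extend it to a repair $\mathcal R$. By the choice of $\mathcal B$, the repair has no additional integer point. For a track $\kappa$ outside $\mathcal B$, apply the first paragraph to $\mathcal B\cup\kappa$. It shows that $\mathcal B$ together with any $g(m)$ points of $\kappa$ is inconsistent. So $\mathcal R$ consists of at most $4m^2$ cells and at most $2m^2g(m)$ further points. ∎

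## C Proofs for Section 4.2

We define a machine that computes on sets of rationals, show that it can count to $\mathrm{Ack}(d)$, and then simulate it with a fixed program.

### C.1 Set Machines

A *workspace* is a non-empty open interval $J$. For $Y\subseteq J$, let
$$Y^>=\{x\in J: x>y\text{ for some }y\in Y\},\qquad Y^<=\{x\in J: x<y\text{ for some }y\in Y\}.$$

A *set machine* has finitely many states and finitely many registers, which hold subsets of $J$. An *input* assigns arbitrary subsets of $J$ to designated input registers. The other registers start empty. The run begins in state $\mathsf{start}$, and it stops and *accepts* on reaching state $\mathsf{acc}$. Each state other than $\mathsf{acc}$ has one instruction of the following kinds.

- An *assignment* sets a register to $\emptyset$, $J$, $Y\cap Y'$, $Y\cup Y'$, $Y^>$, or $Y^<$, for registers $Y,Y'$, and moves to a specified state.
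- The instruction $\mathrm{test}(Y,Y')$ specifies two distinct states. It moves to the first if only $Y$ is non-empty, and to the second if only $Y'$ is non-empty. The run *crashes* if both are non-empty and *stalls* if both are empty. In these two cases it ends without accepting.

Compound expressions are evaluated with scratch registers. Observe that $Y\cap Y^>$ is $Y$ without its least element, if it has one, and is $Y$ otherwise. Similarly, $Y\cap Y^<$ removes a greatest element.

An *$n$-clock* has two counters modulo $n$, both initially $0$. On request $i\in\{1,2\}$, it increments counter $i$ and answers whether that counter is now $0$. It is *at rest* when both counters are $0$. A machine *served* by a clock has a further instruction, which sends a request to this server and branches on the answer.

**Lemma 5 (Pointers).** *Let $M$ be a register of a machine served by an $n$-clock, where $n\ge2$. There are routines, independent of $n$ and $J$, for the following tasks. Each is started with the server at rest and leaves it at rest on completion.*

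1. *A check that completes iff $|M|=n+1$.*
2. *Once $M=\{x_0<\dots<x_n\}$ has been checked, operations on pointers to the gaps $I_j=(x_{j-1},x_j)$. A pointer with value $j\in\{1,\dots,n\}$ is a pair of registers $(Z,\bar Z)=(I_j,J\setminus I_j)$. It can be set to $1$ or $n$, tested for being $1$ or $n$, and incremented or decremented within these bounds. These operations always complete.*

*Proof.* For the check, copy $M$ to $Y$ and execute $Y:=Y\cap Y^>$ exactly $n$ times, as timed by counter 1. Now $Y$ is a singleton iff $|M|=n+1$. In particular, an infinite set stays infinite. The instruction $\mathrm{test}(Y,Y\cap Y^>)$ takes its first branch if $Y$ is a singleton, and crashes or stalls otherwise.

The pointer operations use a *sweep*, which visits the gaps in order. Its round $r=0,\dots,n-1$ starts with counter values $(0,r)$. Set $Y:=M$ and increment both counters $n$ times, detecting the last increment with counter 1. Counter 2 returns to $0$ at increment number $n-r$. After each earlier increment, remove the greatest element of $Y$. After each later increment, remove its least element.

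This removes the $n-r-1$ greatest and the $r$ least elements, leaving $Y=\{x_r,x_{r+1}\}$. We can now compute
$$I_{r+1}=Y^>\cap Y^<,\qquad J\setminus I_{r+1}=Y\cup(Y\cap Y^<)^<\cup(Y\cap Y^>)^>.$$
The counters are again $(0,r)$. One more increment of counter 2 starts the next round, unless it returns that counter to $0$. In that case the sweep ends with the server at rest.

In round $r$, the instruction $\mathrm{test}(I_{r+1}\cap Z,\ I_{r+1}\cap\bar Z)$ decides whether the pointer has value $r+1$. Exactly one argument is non-empty, because the gaps are non-empty and disjoint. The machine also recognizes the first and last rounds, and it can retain the pair computed in the preceding round. So one sweep suffices to find the result of any listed operation, which is stored when the sweep ends. ∎

### C.2 Amplifying a Clock

A *device* is a set machine that has a server and itself serves a client. It has instructions to wait for a request $i\in\{1,2\}$ and branch on it, and to give a yes/no answer. It waits initially and immediately after each answer, and at no other time.

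**Definition 3.** Let $f$ map integers $n\ge2$ to integers at least $2$. A device *realizes* $f$ if the following hold in every workspace, for every $n\ge2$, when it is served by an $n$-clock.

- **(R1)** On every input and sequence of requests, each answer it gives is the answer of an $f(n)$-clock. Its server is at rest whenever it answers.
- **(R2)** On some input, it answers every request in every sequence of requests.

On other inputs the device may crash, stall, or compute forever, but it never gives a wrong answer.

**Lemma 6.** *For every $d$, one can construct a device of size $2^{O(d+1)}$ that realizes $f_d$.*

*Proof.* The device for $f_0(n)=2n$ has one input register $M$, which it checks on receiving its first request. It represents each of its two counters modulo $2n$ by a pointer and a bit in the finite control. Lemma 5 gives (R1), and any $M$ with $n+1$ points gives (R2).

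Suppose $\mathfrak A$ realizes $f$. We construct a device $\mathfrak B$, larger by a constant factor, that realizes $n\mapsto f^n(n)$. Its input registers are those of $\mathfrak A$ and a fresh register $M$. On its first request, it checks $M$ and sets a pointer $(Z,\bar Z)$ to $n$. It then simulates $n$ copies of $\mathfrak A$, where copy $j$ has workspace $I_j$.

*Storing the copies.* For each register $X$ of $\mathfrak A$, the device $\mathfrak B$ has one register $X$, and copy $j$ holds $X\cap I_j$. For each state $q$ of $\mathfrak A$, it has registers $C_q$ and $\bar C_q$. If copy $j$ is in state $q$, then $I_j$ is contained in $C_q$ and disjoint from $\bar C_q$. Otherwise the reverse holds. To initialize these registers, set $C_q:=J$ for the initial state and $\bar C_q:=J$ for all other states.

*Simulating an instruction.* The pointer designates the active copy. Its state is found by executing $\mathrm{test}(C_q\cap Z,\bar C_q\cap Z)$ for the states $q$ in turn. An assignment $X:=E(Y,Y')$ is simulated by
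$$X:=(X\cap\bar Z)\ \cup\ \bigl(E(Y\cap Z,Y'\cap Z)\cap Z\bigr).$$
This evaluates the expression in the active gap and leaves the other gaps unchanged. A test is simulated by $\mathrm{test}(Y\cap Z,Y'\cap Z)$. A change of state updates at most four of the registers $C_q,\bar C_q$, using the same masks. None of these operations uses the server.

*Connecting the copies.* Requests to $\mathfrak B$ go to copy $n$. When copy $j>1$ makes a request, it is suspended, the pointer is decremented, and the request is delivered to copy $j-1$. Requests of copy 1 go directly to the server of $\mathfrak B$. When copy $j<n$ answers, the pointer is incremented and copy $j+1$ resumes with that answer. Answers of copy $n$ are the answers of $\mathfrak B$.

A message in transit is held in the finite control. After each pointer move, and before delivering the message, $\mathfrak B$ also records there whether the pointer is $1$ or $n$.

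*Correctness.* The server is used both by copy 1 and by the routines of Lemma 5. These routines run only while copy 1 is waiting for a request. By induction along the run, the server is at rest whenever one of them starts. Indeed, it is at rest initially, after each completed routine, and, by (R1), after each answer of copy 1. Thus copy 1 receives exactly the answers of a private $n$-clock.

By (R1) and induction on $j$, all answers of copy $j$ are those of an $f^j(n)$-clock. When copy $n$ answers, copy 1 is waiting, so the server is at rest. This proves (R1) for $\mathfrak B$.

For (R2), choose any $M$ with $n+1$ points. In each gap $I_j$, place an input that witnesses (R2) for $\mathfrak A$ with workspace $I_j$ and an $f^{j-1}(n)$-clock. By induction on $j$, every request to copy $j$ is answered in finitely many steps.

Finally, $\mathfrak B$ needs one shared routine for finding the state, constantly many pointer routines, and constantly many instructions and registers for each instruction and register of $\mathfrak A$. This gives the size bound. ∎

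**Lemma 7.** *Given $d\ge1$ and a deterministic counter machine $\mathfrak C$ whose counters start at $0$, one can construct a set machine of size $|\mathfrak C|\cdot2^{O(d)}$, with workspace $(0,1)$ and an input register $M$, such that:*

1. *it accepts some input iff $\mathfrak C$ halts with all counters remaining below $\mathrm{Ack}(d)$;*
2. *every accepted input has $|M|=\mathrm{Ack}(d)+1$.*

*Proof.* Serve the device for $f_d$ with a $2$-clock kept in the finite control. Give it a client with separate registers, including a fresh input register $M$. The client checks $M$ and then simulates $\mathfrak C$, representing a counter value $k$ by a pointer with value $k+1$. It stalls on overflow and accepts if $\mathfrak C$ halts. The product of the finite controls is a set machine.

By (R1), every answer the client receives is that of an $\mathrm{Ack}(d)$-clock. This gives item 2 and the forward direction of item 1. For the converse, combine an input from (R2) with any $M$ of the required size. ∎

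### C.3 The Fixed Program

We describe a set machine with workspace $J=(0,1)$ by *gates*. A *name* is a register, a state, or the new symbol $\mathsf{err}$. A gate is a tuple $(o,h,a,b,c)$ consisting of an operation $o\in\{\mathsf{eq},\mathsf{gt},\mathsf{lt}\}$ and four names. Each name has a subset of $J$ as its value at each step. If $Y$ is the intersection of the current values of $a,b,c$, the gate contributes $Y$, $Y^>$, or $Y^<$, respectively, to the next value of $h$. That value is the union of all contributions.

For each state $q\ne\mathsf{acc}$, we include the gate $(\mathsf{eq},Y,q,Y,Y)$ for every register $Y$ that $q$ does not assign. If $q$ has an assignment with successor $q'$, we include $(\mathsf{eq},q',q,q,q)$. The other gates for $q$ are as follows.

| Instruction at $q$ | Gates |
|---|---|
| $X:=\emptyset$ | none |
| $X:=J$ | $(\mathsf{eq},X,q,q,q)$ |
| $X:=Y\cap Y'$ | $(\mathsf{eq},X,q,Y,Y')$ |
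| $X:=Y\cup Y'$ | $(\mathsf{eq},X,q,Y,Y)$ and $(\mathsf{eq},X,q,Y',Y')$ |
| $X:=Y^>$ | $(\mathsf{gt},X,q,Y,Y)$ |
| $X:=Y^<$ | $(\mathsf{lt},X,q,Y,Y)$ |
| $\mathrm{test}(Y,Y')$ with successors $q_1,q_2$ | $(o,q_1,q,Y,Y)$ and $(o,q_2,q,Y',Y')$ for all three $o$ |

We also include $(\mathsf{eq},\mathsf{err},q,q',q')$ for all distinct states $q,q'$.

List the gates as $\gamma_1,\dots,\gamma_r$, and take distinct constants $\ell_0=\mathsf{first},\ell_1,\dots,\ell_r=\mathsf{last}$. The dataset $\mathcal D$ of the machine contains:

- $\mathsf{Gate}(\ell_{k-1},\ell_k,\gamma_k)@\{0\}$ for $1\le k\le r$;
- $V(X)@(0,1)$ for each input register $X$;
- $G@\{0\}$.

The program $\Pi^*$ consists of the eight rules
$$\begin{aligned}
\mathsf{Chain}(j)&\leftarrow \mathsf{Gate}(\mathsf{first},j,z,h,a,b,c)\\
\mathsf{Chain}(j)&\leftarrow \mathsf{Chain}(i)\wedge\mathsf{Gate}(i,j,z,h,a,b,c)\\
V(\mathsf{start})&\leftarrow\Diamond^-_{(0,1)}\mathsf{Chain}(\mathsf{last})\\
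W&\leftarrow\Diamond^-_{(0,1)}\mathsf{Chain}(\mathsf{last})\\
W&\leftarrow\Diamond^-_{\{2\}}W\\
\mathsf{And}(a,b,c)&\leftarrow V(a)\wedge V(b)\wedge V(c)\\
\bot&\leftarrow V(\mathsf{err})\\
\bot&\leftarrow V(\mathsf{acc})\wedge\Diamond^-_{[0,\infty)}G
\end{aligned}$$
and, for each of the three constants $o$, the rule
$$V(h)\leftarrow W\wedge\Diamond^-_{[0,\infty)}\mathsf{Gate}(i,j,o,h,a,b,c)\wedge\Diamond^-_{\varrho_o}\mathsf{And}(a,b,c),\tag{2}$$
where $\varrho_{\mathsf{eq}}=\{2\}$, $\varrho_{\mathsf{gt}}=(2,3)$, and $\varrho_{\mathsf{lt}}=(1,2)$.

A subset $\mathcal B\subseteq\mathcal D$ determines an input, which gives each input register $X$ the value $\{x:(V(X),x)\in\mathcal B\}$. Call $\mathcal B$ *accepting* if it omits $G@\{0\}$, contains all gate facts, and determines an accepted input.

**Lemma 8.** *For $\mathcal B\subseteq\mathcal D$, the following are equivalent:*

1. *$\mathcal B$ is accepting;*
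2. *$\mathcal B$ is consistent and entails $V(\mathsf{acc})$ at some time;*
3. *$\mathcal B$ is consistent and $\mathcal B\cup\{G@\{0\}\}$ is not.*

*Proof.* The predicate $G$ occurs only in the second $\bot$-rule, and $V$ is derived only at positive times. So items 2 and 3 are equivalent. All three items fail if $\mathcal B$ contains $G@\{0\}$, so assume it does not. If a gate fact is missing, then $\mathsf{Chain}(\mathsf{last})$ is not derived, no new $V$-point is derived, and again all three items fail.

Suppose all gate facts are present, and consider the least model of $\mathcal B$ and the rules whose head is not $\bot$. In it, $W$ holds exactly on the intervals $(2k,2k+1)$ with $k\in\mathbb N$, and $V$ holds only inside these intervals. Define the value of a name $h$ at step $k$ to be the set of $x\in(0,1)$ such that $V(h)$ holds at $2k+x$. At step $0$, these values form the initial configuration, with $\mathsf{start}$ having value $J$.

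For $x,y\in(0,1)$, the difference $(2k+x)-(2k'+y)$ lies in $\varrho_{\mathsf{eq}}$, $\varrho_{\mathsf{gt}}$, or $\varrho_{\mathsf{lt}}$ exactly when $k=k'+1$ and $x=y$, $x>y$, or $x<y$, respectively. Thus the rules (2) update the values as the gates prescribe.

By induction, for as long as the run continues, the current state has value $J$, all other states and $\mathsf{err}$ are empty, and each register has its correct contents. For tests, this uses the fact that $Y\cup Y^>\cup Y^<$ equals $J$ if $Y$ is non-empty and is empty otherwise.

If the run crashes, two states have value $J$ at the next step. Then $V(\mathsf{err})$ is derived, and $\mathcal B$ is inconsistent. If the run stalls or accepts, all states are empty at the next step. Every gate has a state among its operands, so nothing is derived at later steps. Hence $\mathcal B$ is consistent iff the run does not crash. In that case, $V(\mathsf{acc})$ is derived iff the run accepts. ∎

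**Proof of Theorem 2.** Apply Lemma 7 to a counter machine that halts immediately. The number of gates is at most quadratic in the size of the resulting set machine, so its dataset has size $2^{O(d)}$. Some input is accepted, so there is an accepting set $\mathcal B$. By Lemma 8 and Proposition 1, $\mathcal B\cup\{G@\{0\}\}$ contains a conflict, and this conflict must contain $G@\{0\}$.

Now let $\mathcal B$ be either a repair omitting $G@\{0\}$, or the result of deleting $G@\{0\}$ from a conflict containing it. In both cases $\mathcal B$ satisfies item 3 of Lemma 8, so it is accepting. By Lemma 7, it asserts $V(M)$ at exactly $\mathrm{Ack}(d)+1$ times. Over $\mathbb Q$, each of these finitely many times requires its own fact. ∎

## D Proofs for Section 5

**Proof of Theorem 3.** *Membership.* Given the query $Q(\vec c)@\iota$, take a fresh proposition $F$ and let
$$\Pi'=\Pi\cup\{\bot\leftarrow Q(\vec c)\wedge F\},\qquad \mathcal D'=\mathcal D\cup\{F@\iota\}.$$
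Then $\Pi'$ is a diamond program and $\mathcal D'$ is bounded. The two programs have the same consistent subsets of $\mathcal D$. Such a subset $\mathcal B$ entails the query iff $\mathcal B\cup\{(F,t)\}$ is $\Pi'$-inconsistent for every $t\in\iota$.

Rescale $\Pi'$ and $\mathcal D'$ to integer endpoints and compute their conflict shapes by Theorem 1. Represent a subset $\mathcal B\subseteq\mathcal D'$ by a Boolean for each integer point and a set $X_\kappa\subseteq(0,1)$ for each track $\kappa$. By Lemma 1 and Proposition 1, $\mathcal B$ is inconsistent iff, for one of the listed shapes $(\mathcal B_0,a_1\cdots a_\ell)$, it contains $\mathcal B_0$ and satisfies
$$\exists x_1<\dots<x_\ell\ \bigwedge_{i=1}^{\ell}\ \bigwedge_{\kappa\in a_i}x_i\in X_\kappa.$$

Consistency is therefore definable in monadic second-order logic over $((0,1)\cap\mathbb Q,<)$, with each Boolean coded by whether a set is empty. So are being a repair of $\mathcal D$, being the intersection of all repairs, and, for consistent sets, entailing the query. Repairs exist by Proposition 1, so their intersection is consistent. Each of the three semantics is thus expressed by a sentence, computable in elementary time from the input and the list of shapes.

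The monadic second-order theory of the rational order is decidable [Rabin, 1969]. The procedure is primitive recursive, as it performs one elementary automaton construction per connective or quantifier. By (1), the total running time is at most $\mathrm{Ack}$ of an elementary function of the input size.

*Hardness.* It is ACK-hard to decide whether a deterministic counter machine $\mathfrak C$ halts, given that the sum of its counters stays at most $F_\omega(|\mathfrak C|)$ [Schmitz, 2016, Section 2.3.2]. Put $d=|\mathfrak C|+1$, so that this bound is below $\mathrm{Ack}(d)$. Let $\mathcal D$ be the dataset of the set machine from Lemma 7. It is computable in exponential time, and it has an accepting subset iff $\mathfrak C$ halts.

By Lemma 8 and Proposition 1, an accepting subset exists iff some repair w.r.t. $\Pi^*$ omits $G@\{0\}$. No rule derives $G$. Hence $G@\{0\}$ holds under $p$-CQA semantics iff it holds under $p$-intersection semantics iff $\mathfrak C$ does not halt. As ACK is closed under complement, both problems are ACK-hard.

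For $p$-brave semantics, add the rule $\mathsf{Yes}\leftarrow\Diamond^+_{[0,\infty)}V(\mathsf{acc})$ to $\Pi^*$. This does not affect consistency. By Lemma 8, a consistent subset entails $\mathsf{Yes}@\{0\}$ iff it is accepting. Every such subset extends to a repair, which also entails the query. So $\mathsf{Yes}@\{0\}$ holds under $p$-brave semantics iff $\mathfrak C$ halts. ∎
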